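# Selective Offloading with an Unobserved Audience: How File Sizes Determine the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infostation that sees only the requests for its cached files cannot tell a quiet period from an unpopular cache. We study how this limits the benefit of having many users in the content placement problem of Blasco and Gündüz. In each of $N$ periods, a random and unobserved number of users request files according to an unknown popularity profile. This number is at most $U$ and has mean at least $U/2$. For every fixed choice of file sizes and cache capacity in which not all files fit, we show that the minimax regret is
$$U+\min\{U\sqrt N,\ (UN)^{\xi}\},$$
up to a logarithmic factor and constants that depend on the sizes, the capacity and the switching cost. If some two files do not fit together, then $\xi=1$. Otherwise $\xi$ is one of $\frac12,\frac35,\frac58,\frac7{11},\dots$ or their limit $\frac23$, and each of these values occurs. If the number of users is known to be uniformly distributed, the same formula holds with $U^{3/4}\sqrt N$ in place of $U\sqrt N$. The lower bounds hold even when replacing files is free. The upper bounds need only logarithmically many cache updates, although the algorithm is not computationally efficient.

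## I. Introduction

In content-level selective offloading [1], an infostation announces its cache content, and a user contacts it only when the desired file is stored there. All other requests go to the cellular network. The cache controller (CC) must therefore learn from hits alone which files to store. Files have different sizes, so the best cache content solves a knapsack problem.

Blasco and Gündüz [1] treat this as a combinatorial multi-armed bandit (MAB) problem with switching costs. Their regret bounds grow linearly with the maximum number of users $U$, so the guaranteed loss per user does not improve as the audience grows. They argue that more users should make learning faster. Their practical algorithm, MCUCBSC, accordingly counts every user as an independent observation, but it comes without a regret bound.

If the number of users were constant, this reasoning would be correct. Standard elimination would then reduce the worst-case regret from order $U\sqrt N$ to order $U+\sqrt{UN}$, up to logarithms. In the experiments of [1], however, the number of users is random. Since misses are invisible, the CC does not observe it, and all the hit counts of a period share one unknown factor.

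This factor cancels in the ratio of the counts of two files that are cached *together*. Which files can be cached together, and at what loss, depends on how their sizes pack. We show that this packing determines how far the dependence on $U$ can be improved. Throughout, the sizes and capacity are fixed, the mean number of users is at least $U/2$, and regret is measured against the exact optimum for the worst popularity profile. Our contributions are as follows.

- When every two files fit together, we associate with the sizes and capacity a *depth* $\nu\in\{1,2,\dots,\infty\}$. We prove a lower bound with exponent $\xi=(2\nu-1)/(3\nu-1)$ for all policies and all $U$ and $N$.
- We give an algorithm that matches this bound up to a logarithmic factor, switching costs included.
- We obtain matching bounds, up to logarithmic factors, for the uniformly distributed audience used in [1].
- We construct file sizes of every depth. The sizes simulated in [1] have exponent $1/2$. Changing four of those $400$ sizes by at most three units raises the exponent to $2/3$.

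Section II reviews earlier work and Section III gives the model. Section IV presents the regret bounds, Section V the examples, and Section VI the conclusions. The proofs are in the appendices.

## II. Related Work

The algorithm analysed in [1] builds on the CUCB algorithm of [2]. Tight bounds for general combinatorial semi-bandits are given in [3], and bounds that use the covariance of the arms in [4]. With a random audience, the reward of a cache has variance of order $U^2$, so guarantees based on its range or variance are of order $U\sqrt N$. Caching from hits is also studied in [5], with equal file sizes and one request per period. There the number of misses is known.

Comparing files through ratios of counts resembles the multinomial logit feedback of Saha and Gopalan [6], whose actions are constrained only by cardinality. In our problem the constraint is a knapsack, and the CC also receives noisy absolute counts.

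The closest results in spirit concern partial monitoring. Finite games have minimax regret $0$, $\sqrt N$, $N^{2/3}$ or $N$ [7]. Lattimore [8] shows that games with infinitely many outcomes can have any exponent in $[1/2,1]$, and characterises the exponent through an information ratio. A related general theory is developed in [9]. We take from this literature the principle of comparing the regret of an action with the information it yields. The stopped change of measure in our lower bound follows the approach of [8]. The classifications in [7], [8] concern a fixed game as $N\to\infty$, where our problem always has exponent $1/2$. Our results concern the joint dependence on $U$ and $N$, and identify which exponents knapsack constraints produce.

A different sequence of exponents arises when the number of switches is limited [10]. Our lower bounds allow unlimited switching. Our algorithm is a form of phased elimination [11], modified so that eliminated actions continue to be played for their information.

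## III. System Model

A *library* consists of a set $\mathcal F$ of $F$ files with sizes $S_f$, and a capacity $M$, where $0<S_f\le M<\sum_{f'} S_{f'}$. A *configuration* is a set $C\subseteq\mathcal F$ whose total size $S(C)$ is at most $M$. The library is *compatible* if every two files form a configuration.

In period $t$ the CC stores a configuration $C_t$. Then $U_t\in\{0,\dots,U\}$ users arrive, and each independently requests file $f$ with probability $p_f$. The $U_t$ are iid with mean $\overline U$, and the probability vector $p$ is unknown. The CC observes only the number of requests for each $f\in C_t$. This is the model of [1] with $\theta_f=\overline Up_f/U$. We consider two scenarios, distinguished by a parameter $J$.

- **Unknown audience** ($J=1$). The law of $U_t$ is arbitrary subject to $\overline U\ge U/2$.
- **Uniform audience** ($J=\sqrt U$). The CC knows that $U_t$ is uniform on $\{0,\dots,U\}$.

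A hit on $f$ earns $S_f$. The *value* of a set of files and the *gap* of a configuration are
$$v_p(C)=\sum_{f\in C}S_fp_f,\qquad g_p(C)=\max_{S(B)\le M}v_p(B)-v_p(C).$$
We drop the subscript when it is clear, and call $C$ *optimal* if $g(C)=0$.

The regret of a policy $\pi$ is $R^\pi=R^\pi_{Sa}+wR^\pi_{Sw}$, where $w\ge0$ and the sampling and switching regrets are
$$R^\pi_{Sa}(N)=\overline U\,\mathbb E\sum_{t=1}^Ng(C_t),\qquad R^\pi_{Sw}(N)=\mathbb E\sum_{t=1}^NS(C_t\setminus C_{t-1}),$$
with $C_0=\emptyset$. Up to the additive constant $wM$, this is the regret of [1] with an exact solver.

We write $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ for relations whose constants depend only on the library. In the general arguments we rescale so that $S_f\le1$. All values and gaps then lie in $[0,1]$.

## IV. Learning the Optimal Cache Content: Regret Bounds

### A. The depth of a library

Suppose that the popularities of all files in a set $X$ are multiplied by the same factor. A configuration that lies on one side of $X$ sees no change in its count ratios. To detect the change through ratios, it must hold popular files from both sides. We define the *anchor* of $C$, and the *price* of $X$ at accuracy $\delta$, by
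$$a(C)=\min\{v(C\cap X),\,v(C\setminus X)\},\qquad \kappa_\delta(p,X)=\min_{S(C)\le M}\frac{g(C)+\delta}{a(C)},$$
where division by zero gives $\infty$. The price is, roughly, the least regret per unit of information about the change. The effect of the change on the comparison of two configurations $A$ and $B$ is proportional to
$$m=v(A\cap X)-v(B\cap X).$$

**Property 1.** *Every compatible library has a unique $\nu\in\{1,2,\dots,\infty\}$ such that, with $\gamma=1/\nu$, the following hold for all $\delta\in(0,1]$.*

*(a) For all $p$ and $X$, if $B$ is optimal, $g(A)\le\delta$ and $m>0$, then $m^2\kappa_\delta(p,X)\lesssim\delta^\gamma$.*

*(b) There exist $p$, $X$ and optimal $A,B$ with $m\gtrsim1$ and $\kappa_\delta(p,X)\gtrsim\delta^\gamma$.*

We call $\nu$ the *depth*. Appendix C proves Property 1 by expressing $\nu$ as a covering number.

For an illustration, take sizes $5,5,6,4,1$ and $M=11$, with values proportional to $1,\,1,\,1+\frac\eta2,\,1-\frac\eta2,\,\eta$ for small $\eta$. The optimal configurations are $\{5,5,1\}$ and $\{6,4,1\}$. Let $X=\{5,5\}$. The first configuration links the two sides at no loss, but its anchor is only of order $\eta$. A configuration that mixes large files from the two sides has a constant anchor, but its gap is at least of order $\eta$. The price is thus of order $\min\{\delta/\eta,\ \eta+\delta\}$, which reaches $\sqrt\delta$ at $\eta=\sqrt\delta$.

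For a compatible library, set
$$\xi=\frac{2-\gamma}{3-\gamma}=\frac{2\nu-1}{3\nu-1},$$
read as $2/3$ when $\nu=\infty$. For an incompatible library, set $\xi=1$. Define
$$\Gamma(U,N)=U+\min\Big\{U\sqrt{N/J},\ (UN)^\xi\Big\}.$$

### B. Lower bound

**Theorem 1.** *Fix a library, and let $U,N\ge1$.*

*(i) In the unknown-audience scenario, there is a law of $U_t$ with mean $U/2$ such that every policy, even one that knows this law and $N$, has $R^\pi_{Sa}(N)\gtrsim\Gamma(U,N)$ for some $p$.*

*(ii) In the uniform-audience scenario, every policy has $R^\pi_{Sa}(N)\gtrsim\Gamma(U,N)/\sqrt{\log(3U)}$ for some $p$.*

The proof, in Appendix A, takes the profile of Property 1(b) and multiplies the popularities in $X$ by $1\pm h$. One period with configuration $C$ gives information of order at most $h^2(J+Ua(C))$ about the sign, up to a logarithm in case (ii). A policy that does not learn the sign loses order $UNh$. A policy that learns it through the anchors loses order $h^{\gamma-2}$. Balancing the two gives $(UN)^\xi$.

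### C. A matching algorithm

Let $\ell=\log\big(8F2^F(UN)^2\big)$ and
$$\psi(\delta)=\min\Big\{U+\frac U{J\delta},\ \delta^{\gamma-2}\Big\},$$
where the second entry is omitted for an incompatible library. Let $\tau(C)$ be the number of periods in which $C$ has been stored so far. Let $Y_f(C)$ be the number of requests for $f$ in those periods, and $Z_k(C)$ the number of those periods with at least $k$ hits.

A probability vector $q$ is *consistent* if there exist $\mu\in[U/2,U]$ and numbers $z(C)\in[U\tau(C)/4,\,U\tau(C)]$ such that, for all configurations $C$ and all $f\in C$,
$$\Big|\sqrt{Y_f(C)}-\sqrt{z(C)q_f}\Big|\le\sqrt\ell,\tag{1}$$
$$|Y_f(C)-\mu\tau(C)q_f|\le U\sqrt{\tau(C)\ell}.\tag{2}$$
For the uniform audience we also require, for $1\le k\le U$,
$$\Big|\sqrt{Z_k(C)}-\sqrt{\tau(C)\,G_k(q(C))}\Big|\le\sqrt\ell.\tag{3}$$
Here $q(C)=\sum_{f\in C}q_f$, and $G_k(y)$ is the probability of at least $k$ hits in a period when each user hits with probability $y$.

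> **Algorithm 1** (with a constant $K\ge16$; stop after period $N$)
>
> 1. **Initialize.** Mark every configuration active, and set $\delta=1/2$.
> 2. **Sample.** Set $d(C)=\delta$ for every active $C$. Inactive configurations keep their last label $d(C)$. Store each configuration in turn, active or not, until
> $$\tau(C)\ge K\ell\Big(1+\frac{\psi(\delta)}{U\,d(C)}\Big).$$
> 3. **Eliminate.** Deactivate every active $C$ such that $g_q(C)>\delta$ for all consistent $q$.
> 4. **Repeat.** If at least two configurations are active, halve $\delta$ and go to Step 2. Otherwise store the active one until the end, or an arbitrary one if none is active.

**Theorem 2.** *For every library there is a $K$ such that, in either scenario and for all $U$, $N$, $p$ and $w\ge0$, Algorithm 1 satisfies*
$$R^\pi(N)\lesssim\big(\Gamma(U,N)+w\big)\log(3UN).$$
*If all configurations but one have gap at least $\Delta>0$, it also satisfies*
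$$R^\pi(N)\lesssim\big(U+\psi(\Delta)+w\big)\log(3UN).$$

The proof is in Appendix A. For comparison, the leading sampling term in [1, Theorem 2] is of order $U\Delta^{-2}\log N$. For compatible libraries, Theorem 2 replaces the product $U\Delta^{-2}$ by at most the sum $U+\Delta^{-2+1/\nu}$. If $N$ is unknown, restarting at powers of two gives the same bounds uniformly over time, with one more logarithmic factor.

## V. The Depth of Specific Libraries

**Theorem 3.**

*(i) If each file size divides every larger one and $M\ge3\max_fS_f$, then $\nu=1$.*

*(ii) The sizes $5,5,6,4,1$ with $M=11$ have $\nu=2$.*

*(iii) Every finite depth $\nu$ is attained by a compatible library with integer sizes and at most $2\nu+1$ files.*

*(iv) The sizes $2,2,2,3,3$ with $M=6$ have $\nu=\infty$. So does every compatible library with $M=512$ that contains files of sizes $131,127,127,127,128,128,128,128$.*

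The proof is in Appendix B. The library simulated in [1] has $50$ files of each size $1,2,4,\dots,128$, and $M=512$. It has depth $1$ by (i). If four files of size $128$ are given the sizes $131,127,127,127$, its depth becomes infinite by (iv).

The table gives the minimax regret when $N=U$, up to logarithmic factors.

| Library | $\xi$ | Unknown audience | Uniform audience |
|---|---|---|---|
| $\nu=1$ | $1/2$ | $U$ | $U$ |
| $\nu=2$ | $3/5$ | $U^{6/5}$ | $U^{6/5}$ |
| $\nu=3$ | $5/8$ | $U^{5/4}$ | $U^{5/4}$ |
| $\nu=4$ | $7/11$ | $U^{14/11}$ | $U^{5/4}$ |
| $\nu=\infty$ | $2/3$ | $U^{4/3}$ | $U^{5/4}$ |
| incompatible | $1$ | $U^{3/2}$ | $U^{5/4}$ |

For an unknown audience and $2\le\nu<\infty$, the term $(UN)^\xi$ governs the regret when $U^{\nu/(2\nu-1)}\le N\le U^{2\nu/(\nu-1)}$. For longer horizons the regret is of order $U\sqrt N$, up to a logarithm. The linear dependence on $U$ in [1] then cannot be improved in the worst case.

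## VI. Conclusions

For every library we have determined, up to logarithmic factors, how much an infostation can gain in the worst case from a large but unobserved audience. The rate $U+\sqrt{UN}$, which corresponds to counting every user as an independent observation, is attainable for all $U$ and $N$ exactly when the library is compatible and has depth one. Every other library loses a polynomial factor for some $U$ and $N$.

Our constants may be very large for large libraries, and Algorithm 1 enumerates all configurations. The dependence on $F$, efficient algorithms, and the restriction to Zipf profiles are not addressed here.

## Appendix A: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

The first configuration omits some file $f$ with probability at least $1/F$. Taking $p_f=1$ gives $R^\pi_{Sa}\gtrsim U$. It remains to obtain the second term of $\Gamma$.

*1) The two profiles.* Let $U_t$ be $\mathrm{Bin}(U,\Lambda_t)$, with $\Lambda_t$ iid.

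- In case (i), let $\Lambda_t$ have density $\varphi(\lambda)=4\cos^2(2\pi\lambda)$ on $[\frac14,\frac34]$, and put $J'=1$.
- In case (ii), let $\Lambda_t$ be uniform on $[0,1]$, which makes $U_t$ uniform, and put $J'=\sqrt U\log(3U)$.

In both cases $\overline U=U/2$. For a small constant $c_1$, let
$$h=c_1\min\{(J'N)^{-1/2},\ (UN)^{-1/(3-\gamma)}\},$$
omitting the second entry for an incompatible library.

For a compatible library, take $p,X,A,B$ from Property 1(b) with $\delta=h$. Then
$$a(C)\lesssim h^{-\gamma}(g(C)+h)\quad\text{for all }C.\tag{4}$$
For an incompatible library, let $p$ give equal values to two files $f,f'$ that do not fit together, and zero to all others. Take $A=X=\{f\}$ and $B=\{f'\}$. Then all anchors vanish.

In both cases $A$ and $B$ are optimal, and $m\ge c_0$ for a constant $c_0\in(0,1]$. Both $X$ and its complement have value at least $m$.

Define $p^\pm_f=p_f(1\pm h\,\mathbb I\{f\in X\})/(1\pm hp(X))$, and denote the corresponding gaps by $g^\pm$. Comparing $C$ with $A$ under $p^+$, and with $B$ under $p^-$, gives
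$$2g^+(C)\ge g(C)+h\big(v(A\cap X)-v(C\cap X)\big),$$
$$2g^-(C)\ge g(C)+h\big(v(C\cap X)-v(B\cap X)\big).$$
Hence
$$g^+(C)+g^-(C)\ge\tfrac{c_0}2\big(g(C)+h\big).\tag{5}$$

*2) Information in one period.* For two laws, write $H(P,Q)=1-\int\sqrt{dP\,dQ}$. This quantity is subadditive over independent samples and does not increase under processing. For a two-stage experiment, it is at most its value for the first stage plus the largest conditional value for the second.

Let $H(C)$ be its value for one period's observation of $C$ under $p^+$ and $p^-$. We claim that
$$H(C)\lesssim h^2\big(J'+Ua(C)\big).\tag{6}$$

Write $a=a(C)$, and let $E$ be the less valuable of $C\cap X$ and $C\setminus X$, so that $p(E)\lesssim a$. For $f\in C$ we can write $p^\pm_f=s^\pm p_fu_f^\pm$. Here $s^\pm=1+O(h)$, while $u^\pm_f=1+O(h)$ on $E$ and $u^\pm_f=1$ off $E$.

*Case (i).* Reveal $\lambda=s^\pm\Lambda$ to the observer. The function $\sqrt\varphi$, extended by zero, is Lipschitz with compact support. The two laws of $\lambda$ therefore have $H=O(h^2)$.

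For small $c_1$ we have $\lambda\le0.8$. Given $\lambda$, each of $U$ potential users independently produces a hit on $f$ with probability $\lambda p_fu_f^\pm$, and no hit with probability at least $0.1$. The files in $E$ contribute $O(ah^2)$ to $H$ for one user, and the no-hit outcome contributes $O(a^2h^2)$. This proves (6).

*Case (ii).* Let $x=p(C)$, which we may assume positive. If $x>1-c_0/2$, then $a\ge c_0/2$. Revealing all requests gives $H(C)\lesssim Uh^2$, which proves (6).

Otherwise, observe first the total number of hits and then their identities. Given the total, the identities are iid, and one identity has $H\lesssim(a/x)h^2$. Let $P^\pm$ be the laws of the total. Since $\sum_kk\sqrt{P^+(k)P^-(k)}\lesssim Ux$, we get
$$H(C)\le H(P^+,P^-)+O(Uah^2).$$

The total is $\mathrm{Bin}(U,\Lambda x^\pm)$, with $x^\pm=x(1+O(h))$. If $x<c_0/2$, it is obtained from a total with parameters $x^\pm c_0/(2x)$ by keeping each hit with probability $2x/c_0$. To bound $H(P^+,P^-)$, we may therefore assume $x^\pm\in[c_0/4,\,1-c_0/4]$.

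For $y$ in this interval, let $b_k(y)=\Pr\{\mathrm{Bin}(U,y)=k\}$ and $Q_k=\Pr\{\mathrm{Bin}(U,y)\ge k\}$. The law of the total is
$$P_y(k)=\frac1y\int_0^yb_k(u)\,du=\frac{\Pr\{\mathrm{Bin}(U+1,y)\ge k+1\}}{(U+1)y}\ge\frac{Q_k}{U+1},$$
and $\partial_yP_y(k)=(b_k(y)-P_y(k))/y$. Put $b^*=\max_kb_k(y)\asymp U^{-1/2}$. Since $b_k=Q_k-Q_{k+1}$, the Fisher information satisfies
$$I(y)\le\frac{U+1}{y^2}\sum_k\frac{b_k^2}{Q_k}\le\frac{U+1}{y^2}\int_0^1\min\Big\{1,\frac{b^*}u\Big\}\,du\lesssim J'.$$
Thus $H(P^+,P^-)\le\frac18(x^+-x^-)^2\sup_yI(y)\lesssim h^2J'$, which proves (6).

*3) The sampling regret.* We bound the sum of the regrets under $p^+$ and $p^-$, so we may assume that the policy is deterministic. Let $\sigma\le N$ be the first period with
$$\sum_{t\le\sigma}\big(g(C_t)+h\big)\ge hN.$$
The observations before period $\sigma$ determine $\sigma$ and $C_1,\dots,C_\sigma$. Let $\mathbb P^\pm$ be the laws of these stopped histories. By (4) and (6), every history satisfies
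$$\sum_{t<\sigma}H(C_t)\lesssim J'Nh^2+UNh^{3-\gamma}\lesssim c_1^2,$$
where the second term is absent for an incompatible library. Choose $c_1$ so that the sum is at most $1/8$.

Backward induction on the decision tree, using $(1-y)(1-y')\ge1-y-y'$, gives $\sum\sqrt{\mathbb P^+\mathbb P^-}\ge7/8$. By the Cauchy–Schwarz inequality,
$$\sum\min\{\mathbb P^+,\mathbb P^-\}\ge\tfrac12(7/8)^2>\tfrac13.$$
By (5), the two sampling regrets add up to at least $\frac U2\cdot\frac13\cdot\frac{c_0}2hN$. Substituting $h$ proves the theorem. ∎

### B. Proof of Theorem 2

*1) Concentration.* Give each configuration its own iid sequence of audience sizes and its own iid sequence of requests, consumed in order whenever it is stored. This does not change the law of the process. Let $n(C)$ be the unobserved number of users who have arrived while $C$ was stored.

Chernoff's bound and the inequality $\mathrm{kl}(y,y')\ge(\sqrt y-\sqrt{y'})^2$ show that a binomial variable $Y$ satisfies
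$$\Pr\big\{|\sqrt Y-\sqrt{\mathbb EY}|>\sqrt\ell\big\}\le2e^{-\ell}.$$
By Hoeffding's inequality [12], a sum of $\tau$ iid variables in $[0,U]$ deviates from its mean by more than $U\sqrt{\tau\ell}$ with probability at most $2e^{-\ell}$.

Apply these bounds to the file counts in each prefix of at most $UN$ requests. Apply them also to $n(C)$, $Y_f(C)$ and $Z_k(C)$ after each number of periods up to $N$. This makes at most $4FUN$ statements per configuration, so all of them hold with probability at least $1-1/(UN)$. The failure event adds at most $1$ to the sampling regret, and we exclude it from now on.

At Step 3 we have $\tau(C)\ge16\ell$, so
$$U\tau(C)/4\le n(C)\le U\tau(C).$$
Hence $p$ is consistent, with $z=n$ and $\mu=\overline U$. It follows that optimal configurations stay active, and that inactive ones have $g(C)>d(C)$. At Step 3, every configuration therefore satisfies
$$n(C)\ge\frac{K\ell\,\psi(\delta)}{4\,d(C)},\qquad d(C)\le\min\{1,\ g(C)+\delta\}.\tag{7}$$
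For any consistent $q$, condition (1) gives a number $s=z(C)/n(C)\in[\frac14,4]$ with
$$\big|\sqrt{sq_f}-\sqrt{p_f}\big|\le2\sqrt{\ell/n(C)}\quad\text{for all }f\in C.\tag{8}$$

*2) The invariant.* We prove by induction over the phases that
$$g(C)\le64\,d(C)\quad\text{for all }C.\tag{9}$$
This is clear in the first phase. Assume it in the phase with accuracy $\delta$, and let $B$ be optimal. It suffices to show that, for every active $C$ and every consistent $q$,
$$v_q(B)-v_q(C)\ge g(C)/16-O(\delta/\sqrt K),\tag{10}$$
with a constant independent of $K$. Indeed, for large $K$ the error term is at most $\delta$. Every active $C$ with $g(C)>32\delta$ is then deactivated, which gives (9) in the next phase. We prove (10) separately for the two possible values of $\psi(\delta)$.

*3) The case $\psi(\delta)=\delta^{\gamma-2}$.* Let $\rho_f$ be the point of $[\frac1{16},9]$ nearest to $q_f/p_f$, with $\rho_f=1$ if $p_f=0$. Since $\psi(\delta)\ge1/\delta$, the right side of (8) is at most $4\sqrt{\delta/K}$.

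If $p_f\ge64\delta/K$, then (8) gives $q_f/p_f\in[\frac1{16},9]$. Otherwise both $p_f$ and $q_f$ are $O(\delta/K)$. In either case,
$$q_f=\rho_fp_f+O(\delta/K).$$

Number the files so that $\rho_1\ge\dots\ge\rho_F$. Put $X_k=\{1,\dots,k\}$ and $m_k=v(C\cap X_k)-v(B\cap X_k)$. Summation by parts gives
$$v_q(B)-v_q(C)=\rho_F\,g(C)-\sum_{k<F}(\rho_k-\rho_{k+1})\,m_k+O(\delta/K).\tag{11}$$

Only the terms with $m_k>0$ need to be bounded. For such a $k$, let $D$ attain the price $\kappa_\delta(p,X_k)$, which is finite by Property 1(a). There are files $f\in D\cap X_k$ and $f'\in D\setminus X_k$ with $p_f,p_{f'}\ge a(D)/F$. Put
$$\epsilon=2\sqrt{\frac{F\ell}{n(D)\,a(D)}}.$$
If $\epsilon<1$, then (8) places both $sq_f/p_f$ and $sq_{f'}/p_{f'}$ in $[(1-\epsilon)^2,(1+\epsilon)^2]$. Hence $\rho_f-\rho_{f'}\le16\epsilon$. This inequality is trivial if $\epsilon\ge1$. By (7),
$$(\rho_k-\rho_{k+1})^2\le(\rho_f-\rho_{f'})^2\lesssim\frac{\kappa_\delta(p,X_k)}{K\delta^{\gamma-2}}.$$

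The price is increasing in $\delta$, and $g(C)\le\min\{64\delta,1\}$. Property 1(a), applied at this larger accuracy, gives $m_k^2\kappa_\delta(p,X_k)\lesssim\delta^\gamma$. Therefore $(\rho_k-\rho_{k+1})m_k\lesssim\delta/\sqrt K$, and (11) yields (10).

*4) The case $\psi(\delta)=U+U/(J\delta)$.* For $D\in\{B,C\}$, Step 2 ensures
$$\ell/\tau(D)\le\min\{\delta,\,J\delta^2\}/K.\tag{12}$$
By (2), every $f\in D$ satisfies
$$|\mu q_f-\overline Up_f|\le2U\sqrt{\ell/\tau(D)}.\tag{13}$$
Since $\overline U/\mu\ge1/2$, this proves (10) whenever $\min\{J,1/\delta\}\le L$, for any fixed constant $L\ge1$. In particular it covers the unknown audience.

There remains the uniform audience with $\sqrt U>L$ and $\delta<1/L$. We choose $L$ large, independently of $K$. The optimal value is at least $\min_fS_f/F$, so (9) gives $p(D)\gtrsim1$. Then (12) and (13) give $q(D)\gtrsim1$.

Let $y\le y'$ be the numbers $p(D)$ and $q(D)$ in increasing order, and put $k=\lfloor Uy-\sqrt U\rfloor\ge1$. Let $W$ be the $k$th smallest of $U$ independent uniform variables on $[0,1]$. For hit probability $u$, the number of hits is $\mathrm{Bin}(U,\Lambda u)$ with $\Lambda$ uniform. Hence
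$$G_k(u)=\Pr\{W\le\Lambda u\}=\mathbb E(1-W/u)^+.$$

We have $\mathbb E|W-y|\lesssim U^{-1/2}$, since $W$ has mean $k/(U+1)$ and variance at most $1/U$. Chebyshev's inequality gives $\Pr\{W\le y\}=\Pr\{\mathrm{Bin}(U,y)\ge k\}\ge3/4$. Thus $G_k(y)\lesssim U^{-1/2}$ and, for large $L$,
$$G_k(y')-G_k(y)\ge\Big(\frac1y-\frac1{y'}\Big)\,\mathbb E\big[W\,\mathbb I\{W\le y\}\big]\gtrsim y'-y.$$
On the other hand, (3) gives $\sqrt{G_k(y')}-\sqrt{G_k(y)}\le2\sqrt{\ell/\tau(D)}$. With (12), we obtain
$$|p(D)-q(D)|\lesssim\frac\ell{\tau(D)}+U^{-1/4}\sqrt{\frac\ell{\tau(D)}}\lesssim\frac\delta{\sqrt K}.$$

By (7), $n(D)\ge K\ell/(4\delta^2)$, so (8) gives $|sq_f-p_f|\lesssim\delta/\sqrt K$ for $f\in D$. Summing over $D$ and using the last display gives $|s-1|\lesssim\delta/\sqrt K$. Hence $|q_f-p_f|\lesssim\delta/\sqrt K$ on $B\cup C$, which proves (10).

*5) Sampling regret.* Let $\delta$ be the accuracy of the last phase that is started. The targets in Step 2 are nondecreasing from phase to phase, and a configuration chosen in Step 4 is optimal. By (9), the accumulated loss satisfies
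$$\overline U\sum_{t\le N}g(C_t)\lesssim\ell\big(U+\psi(\delta)\big).$$

If this is the first phase, then $\psi(\delta)\le3U$. Otherwise the phase with accuracy $2\delta$ was completed, so
$$\psi(2\delta)\le2\delta\,UN.\tag{14}$$
Combining (14) with the two entries of $\psi$ gives $\psi(2\delta)\le U+U\sqrt{N/J}$ and $\psi(2\delta)\le(UN)^\xi$. Since $\psi(\delta)\le4\psi(2\delta)$, we get $\psi(\delta)\lesssim\Gamma(U,N)$.

Under the gap assumption, the last phase starts with two active configurations. Then (9) gives $\Delta\le64\delta$, and so $\psi(\delta)\lesssim\psi(\Delta)$.

*6) Switching regret.* Inequality (14) holds on every sample path with more than one phase, and $\psi(2\delta)\ge1/(2\delta)$. There are therefore $O(\log(3UN))$ phases. Each has at most $2^F+1$ switches, of cost at most $M$ each. ∎

## Appendix B: Proof of Theorem 3

We use the following property, proved in Appendix C.

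**Property 2.** *(a) If $\nu=\infty$, there exist $p$, $X$ and optimal $A,B$ with $m>0$ such that every optimal configuration has anchor zero.*

*(b) If $2\le\nu<\infty$, some file can be deleted so as to leave a compatible library of depth $\nu-1$ or $\nu$.*

### A. Depth one

Suppose that $\nu\ge2$. In Property 1(b), every optimal configuration has anchor $O(\sqrt\delta)$. So there is a constant $c>0$ such that, for arbitrarily small $\epsilon$, we can find $p$, $X$ and optimal $A,B$ with $m\ge c$ and with all optimal anchors at most $\epsilon$.

Since $v(A\cap X)\ge c$ and $v(B\setminus X)\ge c$, we have $v(A\setminus X)\le\epsilon$ and $v(B\cap X)\le\epsilon$. Choose $f\in A\cap X$ and $f'\in B\setminus X$, each of value at least $c/F$. For small $\epsilon$, we have $f\notin B$ and $f'\notin A$. We derive a contradiction in two situations.

*Divisible sizes.* Let $S$ be the largest size. We have $S(A\cap B)<S$, since otherwise replacing $A\cap B$, of value at most $2\epsilon$, by $f'$ would improve $A$. Also $S(A)>M-S\ge2S$, since otherwise $f'$ could be added to $A$. Thus $S(A\setminus B)>S$.

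Take the files of $A\setminus B$ in decreasing order of size. By divisibility, the partial sums cannot skip $S$. So some $P\subseteq A\setminus B$ has size exactly $S$, and likewise some $Q\subseteq B\setminus A$. Exchanging $P$ and $Q$ gives two configurations whose values add up to twice the optimum, so both are optimal.

Now $P\cup\{f'\}$ and $(B\setminus Q)\cup\{f\}$ are configurations. Optimality of $A$ and $B$ gives $v(A\setminus P)\ge c/F$ and $v(Q)\ge c/F$. The optimal configuration $(A\setminus P)\cup Q$ then has anchor at least $c/F-\epsilon$, a contradiction. This proves (i).

*At most four files.* Since $\{f,f'\}$ is a configuration, the set $(A\cap X)\setminus\{f\}$ has value at least $c/F-\epsilon$. So does $(B\setminus X)\setminus\{f'\}$. There are therefore exactly four files, all of value greater than $\epsilon$, and $A=X$ and $B=\mathcal F\setminus X$ are pairs. Then $\{f,f'\}$ and its complement are both optimal and have anchors greater than $\epsilon$, a contradiction. Hence every compatible library with at most four files has depth one.

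### B. A family of unbounded depth

Fix $k\ge1$. Put $\sigma_j=10\cdot100^{k-j}$ for $0\le j\le k$. Put $\epsilon_j=\sigma_{j+1}/10$ and $t_j=\eta^{j+1}/2$ for $j<k$, and $\epsilon_k=t_k=0$, where $\eta>0$ is small. Consider the following $2k+3$ files, arranged in tiers.

| File | Tier | Size | Value |
|---|---|---|---|
| $x'$ | $0$ | $\sigma_0$ | $1$ |
| $y'$ | $0$ | $\sigma_0-\epsilon_0$ | $1-t_0$ |
| $x_j$, $0\le j<k$ | $j$ | $\sigma_j$ | $\eta^j$ |
| $y_j$, $0\le j<k$ | $j$ | $\sigma_j+\epsilon_j-\epsilon_{j+1}$ | $\eta^j+t_j-t_{j+1}$ |
| $z$ | $k$ | $\sigma_k$ | $\eta^k$ |

These values come from a probability vector after multiplication by a common factor of order one, which we suppress. Let $M=2\sigma_0+\sigma_1+\dots+\sigma_k$. The library is compatible. The sets
$$A=\{x',x_0,\dots,x_{k-1},z\},\qquad B=\{y',y_0,\dots,y_{k-1},z\}$$
both have size $M$, and they have equal values. Let $X=A\setminus\{z\}$, so that $m\asymp1$.

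*1) The depth is at least $k+1$.* Let $C\notin\{A,B\}$ be a configuration. Let $j$ be the least index such that the part of $C$ in tiers $0,\dots,j$ agrees with neither $A$ nor $B$. The files of $C$ in earlier tiers lie on one side of $X$, so $a(C)\lesssim\eta^j$. We claim that $v(A)-v(C)\gtrsim\eta^{j+1}$.

By the capacity constraint, $C$ has no more files of tier $j$ than $A$ has. If it has fewer, then $v(A)-v(C)\gtrsim\eta^j$. Otherwise $j<k$, and over tiers $0,\dots,j$ the configuration $C$ differs from $A$ in one of two ways.

- Its size is larger by $\epsilon_j-\epsilon_{j+1}$ and its value is larger by $t_j-t_{j+1}$. The remaining space is less than $\sigma_{j+1}$, so $C$ has no file of tier $j+1$.
- Its size is smaller by $\epsilon_j$ and its value is smaller by $t_j$. The remaining space is less than $2\sigma_{j+1}$, so $C$ has at most one file of tier $j+1$.

In both cases $v(A)-v(C)\ge\eta^{j+1}/2-O(\eta^{j+2})$, which proves the claim.

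Thus $A$ and $B$ are optimal, with $a(A)\asymp\eta^k$ and $a(B)=0$. For $\delta=\eta^{k+1}$ we get $\kappa_\delta\gtrsim\eta$. Letting $\eta\to0$ in Property 1(a) gives $\nu\ge k+1$.

*2) The depth is finite.* We first show that every set $W$ of at least two files has two different partitions into two configurations, where an empty part is allowed. This is clear if $W$ is a configuration. It is also clear if $W$ lies in tier $0$, since all pairs fit.

Otherwise, let $j\ge1$ be the last tier that meets $W$. Then $W$ also meets an earlier tier. One partition is $\{W\cap A,\ W\setminus A\}$. Move each file of tier $j$ to the opposite part. Each part now has size at most $2\sigma_0+\sigma_1+\dots+\sigma_j+\epsilon_j\le M$, so this is a second partition.

Suppose that $\nu=\infty$. Take $p$, $X'$ and optimal $A',B'$ from Property 2(a), and remove the files of popularity zero from $A'$ and $B'$. Their anchors vanish and $m>0$, so they are nonempty and lie on opposite sides of $X'$.

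In another partition of $A'\cup B'$ into two configurations, both parts are optimal, because their values add up to twice the optimum. One part meets both $A'$ and $B'$, so its anchor is positive. This is a contradiction.

*3) Parts (ii) and (iii).* Starting from this library, apply Property 2(b) for as long as the depth is at least two. The process ends at depth one, and each deletion lowers the depth by at most one. Some library along the way therefore has depth $k+1$ and at most $2k+3$ files. Depth one is attained by three unit files with $M=2$. This proves (iii).

For $k=1$, the sizes are $1000,1000,1001,999,10$ and $M=2010$. The library in (ii) has the same configurations, so both conclusions above apply to it, and $2\le\nu<\infty$. Deleting any file leaves depth one, so Property 2(b) gives $\nu=2$.

### C. Infinite depth

In the first library of (iv), let $p$ be uniform. The only optimal configurations are $\{2,2,2\}$ and $\{3,3\}$. In the second, let $p$ be uniform on the eight listed files. The only optimal configurations are $\{131,127,127,127\}$ and $\{128,128,128,128\}$.

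In each case, let $A=X$ be the first of these and $B$ the second. Then $m>0$ and both optimal anchors vanish, so $\kappa_\delta$ stays bounded away from zero as $\delta\to0$. Property 1(a) forces $\nu=\infty$. ∎

## Appendix C: Proofs of Properties 1 and 2

### A. Definition of the depth

Cut the simplex of probability vectors by all hyperplanes $v(A)=v(B)$, where $A$ and $B$ are distinct configurations. Triangulate the resulting cells into finitely many simplices with $F$ vertices each. Subsets of configurations are configurations. Hence, on each simplex, all the functions $g(C)$, $v(C\cap X)$, $v(C\setminus X)$ and $|m|$ are linear and nonnegative.

Fix one simplex and an ordering $r_1,\dots,r_F$ of its vertices. For such a function $\phi$, let $\operatorname{lev}\phi$ be the least $s$ with $\phi(r_s)>0$, or $F+1$ if there is none. If $p=\sum_s\eta_sr_s$ with $\eta_1\ge\dots\ge\eta_F\ge\eta_{F+1}=0$, then
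$$\phi(p)\asymp\eta_{\operatorname{lev}\phi}.\tag{15}$$
The same holds for $a(C)$, if its level is defined as the larger of the levels of $v(C\cap X)$ and $v(C\setminus X)$. Every $p$ has such a representation in some ordered simplex.

A *pattern* consists of an ordered simplex, configurations $A,B$ and a set $X$, such that $m\ge0$ on the simplex and
$$i:=\operatorname{lev}m\ <\ j:=\min\{\operatorname{lev}g(A),\ \operatorname{lev}g(B)\}.$$
A configuration $C$ *covers* the index $s$ if $\operatorname{lev}a(C)\le s<\operatorname{lev}g(C)$. The depth of the pattern is the least number of configurations that together cover $i,\dots,j-1$, or $\infty$ if this is impossible. We define $\nu$ as the largest depth of a pattern.

Patterns exist. Let $W$ be a minimal set that does not fit, and let $p$ give equal values to its files and zero to all others. For distinct $f,f'\in W$, take $A=W\setminus\{f\}$, $B=W\setminus\{f'\}$ and $X=\{f'\}$. Then $A$ and $B$ are optimal and $m>0$, so $i<j$ by (15).

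### B. Property 1(a)

Since $B$ is optimal, both $X$ and its complement have value at least $m$. The most valuable file of each side gives a pair with anchor at least $m/F$, and this pair is a configuration. Hence $m^2\kappa_\delta\lesssim m$. This settles the case $\nu=\infty$, and also the case $m\le K_0\delta$ for any constant $K_0$.

Now let $\nu<\infty$ and $m>K_0\delta$. Represent $p$ as in (15), and put $\tilde\eta_s=\max\{\eta_s,\delta\}$. For large $K_0$, we have $i<j$, and the number
$$\omega:=\frac{\tilde\eta_j}{\tilde\eta_i}=\prod_{s=i}^{j-1}\frac{\tilde\eta_{s+1}}{\tilde\eta_s}$$
satisfies $\omega\lesssim\delta/m$ and $\omega<1$.

All ratios $\tilde\eta_{s+1}/\tilde\eta_s$ are at most one, and at most $\nu$ configurations cover the indices in the product. One of them, $C$, therefore satisfies
$$\frac{\tilde\eta_{\operatorname{lev}g(C)}}{\tilde\eta_{\operatorname{lev}a(C)}}\le\omega^{1/\nu}<1.$$
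The denominator exceeds $\delta$, so it equals $\eta_{\operatorname{lev}a(C)}$. By (15), $\kappa_\delta\lesssim(\delta/m)^\gamma$. Since $m\le1$, the claim follows.

### C. Properties 1(b) and 2(a)

Fix a pattern of depth $\nu$.

If $\nu=\infty$, some $s\in[i,j)$ is not covered. Let $p$ be the average of $r_1,\dots,r_s$. Then $A$ and $B$ are optimal, $m>0$, and every optimal configuration has anchor zero. This proves Property 2(a). It also gives $\kappa_\delta\gtrsim1$, since $p$ is fixed.

If $\nu<\infty$, put $s_1=i$. Given $s_l<j$, let $s_{l+1}$ be the largest $\operatorname{lev}g(C)$ among the configurations covering $s_l$. Keep the terms below $j$. No configuration covers two of them, while the maximising configurations cover all of $[i,j)$. There are therefore exactly $\nu$ terms $s_1<\dots<s_\nu$.

Fix $1\le k\le\nu$. Put $\epsilon=\delta^{1/k}$ and $\chi(s)=\#\{l\le k:\ s_l<s\}$. Choose $\eta_s$ proportional to $\epsilon^{\chi(s)}$ for $s\le s_k$, and zero for $s>s_k$. By (15), $A$ and $B$ are optimal, $m\asymp1$, and every $C$ satisfies
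$$a(C)\lesssim\epsilon^{\chi(\operatorname{lev}a(C))},\qquad g(C)+\delta\gtrsim\epsilon^{\chi(\operatorname{lev}g(C))}.$$
Since $C$ covers at most one $s_l$, the second exponent exceeds the first by at most one. Hence
$$\kappa_\delta(p,X)\gtrsim\delta^{1/k},\qquad p\in\operatorname{conv}\{r_1,\dots,r_{s_k}\}.\tag{16}$$
Taking $k=\nu$ proves Property 1(b).

If (a) holds with exponent $\gamma$ and (b) with exponent $\gamma'$, letting $\delta\to0$ gives $\gamma'\ge\gamma$. This proves that $\nu$ is unique.

### D. Property 2(b)

Let $C$ cover $s_\nu$. It does not cover $s_{\nu-1}$, so $s_{\nu-1}<\operatorname{lev}a(C)\le s_\nu$. One of $C\cap X$ and $C\setminus X$ is therefore nonempty and has value zero at $r_1,\dots,r_{s_{\nu-1}}$. Delete a file $f$ of that set. The profiles in (16) with $k=\nu-1$ have $p_f=0$.

The remaining files do not all fit. Otherwise the optimal configurations $A$ and $B$ would both contain the support of these profiles, giving $m=0$. So the remaining files form a compatible library, of some depth $\nu'$.

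When $p_f=0$, removing $f$ from a configuration changes neither its gap nor its anchor. Prices are then the same in both libraries. Combining (16) with Property 1(a) for the smaller library gives $\nu'\ge\nu-1$. Combining Property 1(b) for the smaller library with Property 1(a) for the larger gives $\nu'\le\nu$. ∎

## References

[1] P. Blasco and D. Gündüz, "Content-level selective offloading in heterogeneous networks: Multi-armed bandit optimization and regret bounds," arXiv:1407.6154, 2014.

[2] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," in *Proc. ICML*, 2013.

[3] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *Proc. AISTATS*, 2015.

[4] R. Degenne and V. Perchet, "Combinatorial semi-bandit with known covariance," in *Proc. NIPS*, 2016.

[5] A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai, and J.-F. Chamberland-Tremblay, "Learning to cache and caching to learn: Regret analysis of caching algorithms," arXiv:2004.00472, 2020.

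[6] A. Saha and A. Gopalan, "Combinatorial bandits with relative feedback," arXiv:1903.00543, 2019.

[7] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: Classification, regret bounds, and algorithms," *Mathematics of Operations Research*, vol. 39, no. 4, 2014.

[8] T. Lattimore, "Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret," arXiv:2202.10997, 2022.

[9] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[10] D. Simchi-Levi and Y. Xu, "Phase transitions in bandits with switching constraints," arXiv:1905.10825, 2019.

[11] P. Auer and R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Periodica Mathematica Hungarica*, vol. 61, 2010.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, 1963.
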